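# SAFETY ACROSS REGULARIZERS: A SHARP FACTOR OF TWO FOR POLICY EXTRACTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When agents independently play the marginals of a learned joint target, a larger safety penalty can make the team less safe. The Boolean costs on binary actions that avoid this reversal are known under Kullback–Leibler (KL) regularization. We study how the answer depends on the regularizer. A smooth $f$-divergence matters only through one number, the ratio of the supremum to the infimum of $wf''(w)$. Regularizers are therefore totally ordered by the costs they protect, and KL is the unique best choice. For ratios in $(1,2]$, every cost on the KL list survives except XOR, at every team size. The constant two is sharp: majority on $N$ agents survives up to a ratio of $2+(3+o(1))(2/N)^{1/3}$. Under Pearson or Hellinger regularization, only constants, AND, OR, and three-agent majority remain. For real-valued costs, an infinite ratio gives an explicit three-action test for safety, whereas every finite ratio makes testing coNP-hard with two agents.

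## 1 INTRODUCTION

An offline cooperative learner chooses a joint target by trading reward against a safety penalty and a divergence from the data. Each agent then plays its own marginal of that target. Anonymous (2027) showed that this procedure can *reverse*: raising the penalty can raise the cost of the deployed team. For one state, binary actions, and KL regularization, that paper lists all Boolean costs that never reverse. The list includes every limit on the number of active agents.

The divergence, however, is a design choice. Occupancy learners often replace KL by a quadratic or partly quadratic function for numerical stability (Lee et al., 2021; Bui et al., 2025). One example in Anonymous (2027) shows that XOR, which is safe under KL, reverses under squared Hellinger. It leaves open whether the rest of the list is equally fragile, and whether another divergence protects costs that KL does not. We ask: *which regularizer protects the most costs, and how far can a learner move from KL before that protection is lost?*

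Our contributions are:

- **A total order on regularizers.** Each regularizer has a *spread* and each cost has a *tolerance*. The cost never reverses exactly when the spread is at most the tolerance. Only KL attains the least spread.
- **The Boolean classification beyond KL.** We list the safe costs for every spread at most $2$ and every spread at least $16$. We also find the exact first-order rate at which the tolerance of large thresholds approaches $2$.
- **A dichotomy for real-valued costs.** With infinite spread, three joint actions expose every unsafe cost. With finite spread, no fixed number suffices and testing is coNP-hard.

## 2 Related Work

**Penalty reversal.** Anonymous (2027) is the closest work. We use its response formula, its KL classification, and its parametrization of the hard/soft family by odds. Its safety inequalities for thresholds and for that family correspond to spread one. We prove them for spreads two and four, respectively.

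**Choice of divergence.** OptiDICE uses a soft $\chi^2$ divergence (Lee et al., 2021), and ComaDICE compares divergences empirically in cooperative tasks (Bui et al., 2025). Those comparisons concern return and training stability. Ours concerns the direction in which deployed cost moves.

**Probabilistic and combinatorial tools.** Reweighting a law within a bounded factor is the density-ratio class of DeRobertis & Hartigan (1981). Our threshold argument uses pivotal probabilities (Boland & Proschan, 1983), inclusion probabilities of rejective sampling (Hájek, 1964), and the higher-order Turán inequality of Mařík (1964). The hardness proof uses the quadratic program of Motzkin & Straus (1965).

## 3 Problem Setup: Spread and Tolerance

**Targets and deployed cost.** There is one state, a finite joint action set $\mathcal A=\prod_{i=1}^N\mathcal A_i$, and a cost $c:\mathcal A\to\mathbb R$. For a law $q$ on $\mathcal A$, let $\Pi q$ be the product of its marginals and let $F_c(q)=\mathbb E_{\Pi q}c$.

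A *regularizer* is a function $f\in C^2(0,\infty)$ with $f''>0$, extended to zero by its limit. Given a reward $r$, a strength $\alpha>0$, and reference weights $b>0$, the target is
$$q_\lambda=\arg\max_q\Big\{\mathbb E_q(r-\lambda c)-\alpha\sum_a b(a)f\big(q(a)/b(a)\big)\Big\}.$$
Call $c$ *$f$-monotone* if $F_c(q_\lambda)$ is nonincreasing in $\lambda\ge0$ for all $r,\alpha,b$.

We allow $b$ to have any total mass, as happens when the data overrepresent or underrepresent the state. For every divergence named in this paper, requiring $\sum_a b(a)=1$ gives the same notion (Section A.1).

**The spread of a regularizer.** Define
$$\sigma(f)=\frac{\sup_{w>0}wf''(w)}{\inf_{w>0}wf''(w)}\in[1,\infty].$$
The spread equals one exactly for KL, up to a positive multiple and an affine term. It is infinite for Pearson, squared Hellinger, reverse KL, Jensen–Shannon, and soft $\chi^2$.

**The tolerance of a cost.** The gradient of $F_c$ is the score
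$$U^q(a)=\sum_i\mathbb E_{Z\sim\Pi q}\,c(a_i,Z_{-i}).$$
A *$K$-reweighting* of $q$ is a law $h\propto mq$ with $1\le m(a)\le K$ for all $a$. Such a pair $(q,h)$ is a *witness at $K$* if $\operatorname{Cov}_h(c,U^q)<0$. Its size is $|\operatorname{supp}q|$.

The tolerance $K(c)$ is the supremum of the values $K\ge1$ with no witness. It is zero if there is a witness at $K=1$. By continuity, it suffices to examine positive laws $q$, and a finite supremum is attained.

**The KL list.** For binary actions, write $|a|=\sum_i a_i$. For disjoint sets $H$ and $I$ of *hard* and *soft* agents, define
$$T_{N,k}(a)=\mathbf 1\{|a|\ge k\},\qquad G_{H,I}(a)=\mathbf 1\Big\{\sum_{i\in H}a_i\ge1\ \text{ or }\ \sum_{i\in I}a_i\ge2\Big\}.$$
We identify Boolean costs that differ by permuting agents, flipping inputs, complementing the output, or adding irrelevant agents. Theorem A.2 of Anonymous (2027) states that a Boolean cost on binary actions is KL-monotone exactly when it is a constant, some $T_{N,k}$, some $G_{H,I}$, or two-agent XOR. Its necessity direction uses an exact computer enumeration. We rely on that theorem only in parts (c) and (d) of Theorem 4.2.

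## 4 Which Regularizers Keep the Penalty Safe?

**One number decides.** The first result holds for all finite action sets and all real costs.

**Theorem 4.1 (Order of regularizers).** *A cost $c$ is $f$-monotone if and only if $\sigma(f)\le K(c)$. Every number in $[1,\infty)$ is the tolerance of a cost for two agents with three actions each.*

Regularizers with equal spread thus protect the same costs, and a smaller spread protects strictly more. No change of divergence can repair a cost that reverses under KL. The proof is in Sections A and D.

**Which Boolean costs survive?** The entries of the KL list have very different tolerances.

**Theorem 4.2 (Boolean tolerances).** *For Boolean costs on binary actions:*

*(a) Constants, AND, OR, and $T_{3,2}$ have infinite tolerance.*

*(b) Every other threshold satisfies $2<K(T_{N,k})<16$. If $H\ne\varnothing$ and $|I|\ge2$, then $4\le K(G_{H,I})<9$.*

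*(c) Two-agent XOR has tolerance one.*

*(d) Every remaining cost has tolerance zero.*

Together with Theorem 4.1, this gives exact lists for all team sizes.

| Spread | The $f$-monotone Boolean costs |
|---|---|
| $\sigma=1$ | constants, $T_{N,k}$, $G_{H,I}$, XOR |
| $1<\sigma\le2$ | constants, $T_{N,k}$, $G_{H,I}$ |
| $16\le\sigma\le\infty$ | constants, AND, OR, three-agent majority |

For example, the rule that at most one of four agents may enter a corridor is safe under KL. It can reverse under each of the five other divergences named in Section 3.

**What happens just above two?** The second row of the table cannot be extended, because large thresholds fail beyond it.

**Theorem 4.3 (Sharp threshold tolerance).** *As $\min\{k,N-k\}\to\infty$,*
$$K(T_{N,k})=2+(3+o(1))\left(\frac{N}{2k(N-k)}\right)^{1/3}.$$

In particular, as $\sigma\downarrow2$, majority is safe up to a team size asymptotic to $54/(\sigma-2)^3$. Sections B and C prove both theorems.

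The constant two also gives a local certificate for divergences of infinite spread. The response at a positive target depends only on the values of $wf''(w)$ at its density ratios $w=q/b$; see (2). A threshold cost therefore cannot reverse at that target if these ratios lie within a factor of $2$ under Pearson, or a factor of $4$ under squared Hellinger. Neither factor can be increased uniformly over thresholds.

## 5 Real-Valued Costs: Testing for a Reversal

The regularizers that protect the fewest costs have the simplest criterion.

**Theorem 5.1 (Three actions or hardness).** *Fix a regularizer $f$.*

*(a) If $\sigma(f)=\infty$, then $c$ is $f$-monotone if and only if, for all $a,a',z\in\mathcal A$,*
$$\big(c(a)-c(a')\big)\sum_i\big[c(a_i,z_{-i})-c(a_i',z_{-i})\big]\ge0.\tag{1}$$
*Every failing cost has a witness of size at most three, at some finite $K$.*

*(b) If $\sigma(f)<\infty$, then deciding $f$-monotonicity of an explicit rational two-agent cost table is coNP-hard. Among failing two-agent costs, the minimum size of a witness at $\sigma(f)$ is unbounded.*

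Condition (1) can be checked in time polynomial in the size of the table. Part (b) includes KL. The proofs are in Sections A.2 and D.

## 6 Conclusion

In the one-state problem, a regularizer affects worst-case penalty reversal only through its spread. KL protects the most costs. Its protection of thresholds persists up to a sharp factor of two, and the common alternatives to KL retain very little of the Boolean list.

For spreads between $2$ and $16$ we give bounds and sharp asymptotics, but not the exact tolerance of each individual cost. Whether regularizers remain totally ordered in the presence of state transitions is also open.

## References

Anonymous. Safety after decentralization: A theory of policy extraction. Under review at ICLR, 2027.

S. Arora and S. Safra. Probabilistic checking of proofs: A new characterization of NP. *Journal of the ACM*, 45:70–122, 1998.

P. J. Boland and F. Proschan. The reliability of K out of N systems. *Annals of Probability*, 11:760–764, 1983.

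T. V. Bui, T. H. Nguyen, and T. Mai. ComaDICE: Offline cooperative multi-agent reinforcement learning with stationary distribution shift regularization. *ICLR*, 2025.

W. Y. C. Chen, D. X. Q. Jia, and L. X. W. Wang. Higher order Turán inequalities for the partition function. arXiv:1706.10245, 2017.

L. DeRobertis and J. A. Hartigan. Bayesian inference using intervals of measures. *Annals of Statistics*, 9:235–244, 1981.

U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43:268–292, 1996.

J. Hájek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Annals of Mathematical Statistics*, 35:1491–1523, 1964.

J. Lee, W. Jeon, B. Lee, J. Pineau, and K.-E. Kim. OptiDICE: Offline policy optimization via stationary distribution correction estimation. *ICML*, 2021.

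J. Mařík. On polynomials with all real zeros. *Časopis pro pěstování matematiky*, 89:5–9, 1964.

T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540, 1965.

## APPENDIX ROADMAP

Section A reduces monotonicity to tolerance and proves the three-action test. Section B treats thresholds, and Section C completes the Boolean classification. Section D gives one two-agent construction that realizes every finite tolerance and proves hardness.

## A FROM REGULARIZERS TO REWEIGHTINGS

### A.1 The response and its realization

The regularizer enters the response by reweighting the target. We show that it realizes essentially every reweighting its spread allows.

At a positive optimum, put $w=q/b$, $m=1/(wf''(w))$, and $h\propto mq$. The function $r-\lambda c-\alpha f'(w)$ is constant on $\mathcal A$. Implicit differentiation gives $dq/d\lambda=-\alpha^{-1}mq\,(c-\mathbb E_hc)$. Hence
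$$\frac{dF_c(q_\lambda)}{d\lambda}=-\frac{\mathbb E_qm}{\alpha}\operatorname{Cov}_h(c,U^q),\tag{2}$$
which is equation (28) of Anonymous (2027).

Suppose $\sigma(f)\le K(c)$ and $\sigma(f)<\infty$. Then $wf''(w)$ is bounded away from zero, so $f'(0+)=-\infty$ and every optimum is positive. The law $h$ is a $\sigma(f)$-reweighting, so (2) is nonpositive along the whole path.

Suppose instead that $\sigma(f)>K(c)$. There is a witness with $q>0$ whose weight $m$ is constant or satisfies $\max m/\min m<\sigma(f)$. The range of $1/(wf''(w))$ is an interval whose endpoints have ratio $\sigma(f)$. For some $C>0$ we can therefore choose $w(a)$ with $1/(w(a)f''(w(a)))=Cm(a)$ for all $a$. Set $b=q/w$, $\alpha=1$, and $r=f'(w)$. Then $q_0=q$ and (2) is positive at zero.

For the named divergences, we can also arrange $\sum_a b(a)=\mathbb E_q(1/w)=1$:

- If $f''$ is a multiple of a power of $w$, rescaling $b$ does not change $h$. This covers KL, Pearson, squared Hellinger, and reverse KL.
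- For Jensen–Shannon, $1/(wf'')\propto1+w$. Take $w=Cm-1$ and choose $C>1/\min m$ by the intermediate value theorem.
- For soft $\chi^2$, $1/(wf'')=\min\{1,1/w\}$. Take $w=(\max m)/m$ where $m$ is not maximal, and tune a common value in $(0,1]$ on the other actions.

### A.2 Infinite spread

With infinite spread, a reweighting can isolate any two actions. The optimum may also lie on the boundary, so we compare two penalties directly.

If (1) fails, take $q$ supported on $\{z,a,a'\}$ and close to the point mass at $z$. Then $c$ and $U^q$ order $a,a'$ oppositely. Weights that put almost half of $h$ on each of $a,a'$ give a witness.

If (1) holds, averaging over $z\sim\Pi q$ gives
$$(c(a)-c(a'))(U^q(a)-U^q(a'))\ge0\quad\text{for all }q,a,a'.\tag{3}$$
Thus $\operatorname{Cov}_h(c,U^q)\ge0$ for every $h$. Hence (1) is equivalent to $K(c)=\infty$.

It remains to deduce $f$-monotonicity from (3). Let $\lambda<\tilde\lambda$, with density ratios $w$ and $\tilde w$. Suppose $a$ loses mass and $a'$ gains mass between the two targets. Add the first-order conditions for moving mass from $a$ to $a'$ at $\lambda$ and back at $\tilde\lambda$:
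$$(\tilde\lambda-\lambda)(c(a)-c(a'))\ge\alpha\big[f'(w(a))-f'(\tilde w(a))+f'(\tilde w(a'))-f'(w(a'))\big]>0.$$
Here $f'(0)$ is the right derivative, which is finite whenever an optimum has a zero entry.

By (3), at every law, each action that loses mass scores at least as much as each action that gains mass. So $F_c$ is nonincreasing on the segment from $q_\lambda$ to $q_{\tilde\lambda}$. This proves the equivalence in Theorem 4.1 and all of Theorem 5.1(a). □

### A.3 Two tests for Boolean costs

For a Boolean cost, the covariance compares two conditional means. The following tests separate those means under all allowed weights.

Let $c$ be a nonconstant Boolean cost on binary actions, and let $p_i=q(a_i=1)$. Up to a constant, $U^q(a)=\sum_i g_ia_i$ with $g_i=\partial F_c/\partial p_i$. Let $Y$ be a positive multiple of this sum. Then $(q,h)$ is a witness exactly when both costs occur and
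$$\mathbb E_h[Y\mid c=1]<\mathbb E_h[Y\mid c=0].$$

**Lemma A.1.** *A positive law $q$ is part of no witness at $K$ if either condition holds:*

*(i) With $\tau=\min_{c=1}Y$ and $P=\mathbb E_q[(Y-\tau)_+;c=0]$, we have $(K-1)P\le\tau-\mathbb E_qY$.*

*(ii) With $\tau=\max_{c=0}Y$ and $D=\mathbb E_q[(\tau-Y)_+;c=1]$, we have $KD\le\mathbb E_q(Y-\tau)_+$.*

*Proof.* In case (i), $\mathbb E_q[m(Y-\tau);c=0]\le\mathbb E_qY-\tau+(K-1)P\le0$. In case (ii), $\mathbb E_q[m(Y-\tau);c=1]\ge\mathbb E_q(Y-\tau)_+-KD\ge0$. In both cases, $\mathbb E_h[Y\mid c=0]\le\tau\le\mathbb E_h[Y\mid c=1]$. □

The identifications in Section 3 preserve tolerance. Complementing the output negates both $c$ and $U^q$ up to constants, and a marginal of a $K$-reweighting is again a $K$-reweighting. Fixing an agent's action cannot decrease tolerance, since a witness for the restriction embeds in the full cube.

## B CARDINALITY THRESHOLDS

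### B.1 Every threshold tolerates a factor of two

We express the score through inclusion probabilities at the two levels adjacent to the threshold. This bounds how far a safe action can score above a costly one.

Let $2\le k\le N-1$ and $q>0$. Take independent $X_i\sim\operatorname{Bernoulli}(p_i)$, and put $S=\sum_iX_i$ and $\beta_j=\Pr(S=j)$. Then $g_i=\Pr(S-X_i=k-1)$.

Flipping all inputs and the output replaces $k$ by $N-k+1$ and exchanges the roles of $\beta_{k-1}$ and $\beta_k$. We may thus assume
$$\rho:=\beta_{k-1}/\beta_k=1+\varepsilon,\qquad\varepsilon\ge0.$$
Define
$$\pi_i=\Pr(X_i=1\mid S=k),\qquad\pi_i'=\Pr(X_i=1\mid S=k-1),$$
and set $y_i=1-\pi_i'$, $\delta_i=\pi_i-\pi_i'$, and $x_i=g_i/\beta_k-1$. Then $\sum_i\delta_i=1$. Writing $\delta_i=\pi_i(1-\pi_i')-\pi_i'(1-\pi_i)$ gives
$$\delta_i=t_i\pi_iy_i,\qquad t_i=1-\frac{\Pr(S-X_i=k-2)\Pr(S-X_i=k)}{g_i^2}.\tag{4}$$
Newton's inequalities give $0<t_i\le1$. From $p_ig_i=\beta_k\pi_i$ and $(1-p_i)g_i=\beta_{k-1}y_i$, we obtain
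$$x_i=\varepsilon y_i+\delta_i,\qquad p_i=\frac{\pi_i}{1+x_i},\qquad1-p_i=\frac{\rho y_i}{1+x_i}.\tag{5}$$

Use the score $Y=\sum_i(1+x_i)a_i$, which has mean $\sum_i\pi_i=k$. Let $J$ index the $k$ smallest $x_i$, and write $x(J)=\sum_{i\in J}x_i$, with the same notation for other vectors. Put $\Lambda=y(J)$. The least costly score is $\tau=k+x(J)$, and
$$\pi'(J^c)=\Lambda-1,\qquad\pi(J^c)=\Lambda-\delta(J),\qquad\tau-\mathbb E_qY=\varepsilon\Lambda+\delta(J).\tag{6}$$

For a safe action, $|a|+\sum_i\delta_ia_i\le k$. Hence, for every $\eta\ge0$,
$$Y-\tau\le\varepsilon\Big(\sum_iy_ia_i-\Lambda\Big)\le\varepsilon\Big[\sum_{i\notin J}(y_i-\eta)a_i+\sum_{i\in J}(\eta-y_i)(1-a_i)\Big].$$
The second step adds the nonnegative term $\varepsilon\eta(k-|a|)$. Taking positive parts and expectations yields
$$P\le\varepsilon Q(\eta),\qquad Q(\eta):=\sum_{i\notin J}(y_i-\eta)_+p_i+\sum_{i\in J}(\eta-y_i)_+(1-p_i).\tag{7}$$
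By (5) and (6),
$$Q(0)\le\sum_{i\notin J}\frac{\pi_iy_i}{1+\varepsilon y_i}\le\frac{\Lambda}{\rho}.\tag{8}$$
Thus $P\le\varepsilon\Lambda\le\tau-\mathbb E_qY$. Lemma A.1(i) gives $K(T_{N,k})\ge2$.

### B.2 How the additional active agent is distributed

The sharp rate requires a lower bound on $\delta(J)$. We obtain it by showing that the numbers $t_i$ in (4) are comparable.

**Lemma B.1.** *For any set $E$ of agents, let $V_E=\sum_{i\in E}\pi_iy_i$, and let $V$ be this sum over all agents. Then $\delta(E)\ge V_E/(2+\sqrt V)^2$.*

*Proof.* We use Mařík's theorem, as stated in Section 1 of Chen et al. (2017). If a real polynomial $\sum_l\binom nl u_lz^l$ of degree $n\ge3$ has only real zeros, then any four consecutive terms $e_0,\dots,e_3$ of $(u_l)$ satisfy
$$4(e_1^2-e_0e_2)(e_2^2-e_1e_3)\ge(e_1e_2-e_0e_3)^2.\tag{9}$$
The degree may also be less than $n$: multiply by a power of $1+\zeta z$ and let $\zeta\to0$.

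Fix $i\ne j$. Apply the theorem to $z^M\mathbb E z^{S-X_i-X_j}$ with $n=2M+N$, and let $M\to\infty$. The ratios of the relevant binomial coefficients tend to one. So (9) holds for $e_l=\Pr(S-X_i-X_j=k-3+l)$.

Here $e_1,e_2>0$. By Newton's inequalities, $A_1=1-e_0e_2/e_1^2$ and $A_2=1-e_1e_3/e_2^2$ lie in $(0,1]$. Inequality (9) reads $4A_1A_2\ge(A_1+A_2-A_1A_2)^2$. Taking square roots and rearranging gives
$$|A_1^{-1/2}-A_2^{-1/2}|\le1.$$

Conditioning on $X_j$ in (4) gives
$$t_i=sA_1+(1-s)A_2-s(1-s)A_1A_2,\qquad s=\frac{p_je_1}{p_je_1+(1-p_j)e_2}.$$
With $L=\max\{A_1,A_2\}^{-1/2}\ge1$, it follows that
$$\frac1{L^2}\ge t_i\ge\frac{1-1/(4L^2)}{(L+1)^2}\ge\frac1{(L+2)^2}.$$
The same bounds hold for $t_j$, so $|t_i^{-1/2}-t_j^{-1/2}|\le2$.

Since $\sum_it_i\pi_iy_i=1$, some $t_j$ is at least $1/V$. Every $t_i$ is therefore at least $(2+\sqrt V)^{-2}$. Summing (4) over $E$ finishes the proof. □

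### B.3 The lower bound in Theorem 4.3

A witness must overcome three separate losses. Their product is bounded below in terms of $k$ and $N-k$, which produces the cube root.

Put $\chi=1/k+1/(N-k)$, so that $\chi\to0$. The flip in Section B.1 changes $\chi$ by a factor $1+o(1)$. If the lower bound failed, there would be a sequence of witnesses with $q>0$ and $K\to2$ violating it. Consider such a sequence.

Lemma A.1(i), (6), and (7) imply $\varepsilon>0$ and
$$(K-1)\frac{Q(\eta)}{\Lambda}>1+\frac{\delta(J)}{\varepsilon\Lambda}\qquad\text{for all }\eta\ge0.\tag{10}$$
By (5), (6), and Cauchy–Schwarz,
$$Q(0)\le V_{J^c}\le\Lambda-\frac{(\Lambda-1)^2}{N-k},\qquad Q(1)\le\rho\sum_{i\in J}\pi_i'y_i\le\rho\min\Big\{V_J,\ \Lambda-\frac{\Lambda^2}k\Big\}.$$
Also $V_J\le\Lambda$. Inserting (8) and then these bounds in (10) forces
$$\varepsilon\to0,\qquad\frac{\delta(J)}{\varepsilon\Lambda}\to0,\qquad\Lambda\chi\to0,\qquad V_J\sim V_{J^c}\sim\Lambda.$$
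Since $\Lambda\ge1$, Lemma B.1 keeps $\delta(J)$ bounded away from zero. Hence $\Lambda\to\infty$, and the same lemma gives $\delta(J)\ge\frac12-o(1)$.

We now bound $Q(\eta)$ at $\eta=2\Lambda/k\to0$. If $z_1,\dots,z_n\ge0$ have mean $\bar z\le u/2$, then
$$\sum_iz_i(u-z_i)_+\le n\bar z(u-\bar z),\tag{11}$$
because $z(u-z)_+\le(u-2\bar z)z+\bar z^2$ for all $z\ge0$. As $1-p_i\le\rho y_i$, inequality (11) bounds the sum over $J$ in (7) by $\rho\Lambda^2/k$.

For the sum over $J^c$, use $p_i\le\pi_i/(1+\varepsilon y_i)$ and
$$\frac{\rho(y_i-\eta)}{1+\varepsilon y_i}\le\frac{\rho y_i}{1+\varepsilon y_i}-\eta\le1-\eta-\frac{\pi_i'}\rho.$$
Write $\pi_i=\pi_i'+\delta_i$, and apply (11) with $z_i=\pi_i'/\rho$ and $u=1-\eta$. Since $\delta(J^c)\le1$, this sum is at most
$$\frac1\rho\Big[(1-\eta)\Lambda-\frac{(\Lambda-1)^2}{\rho(N-k)}\Big].$$

Together, the two estimates give $Q(\eta)/\Lambda\le\rho^{-1}\{1-(1-o(1))\Lambda\chi\}$. By (10) and the arithmetic–geometric mean inequality,
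$$K-2\ge(1-o(1))\Big(\varepsilon+\frac1{2\varepsilon\Lambda}+\Lambda\chi\Big)\ge(3-o(1))(\chi/2)^{1/3}.$$
This proves the lower bound. □

### B.4 A matching witness

We make the three losses equal. The target usually switches off some members of one group, and occasionally exchanges many members for outsiders.

Set $\varepsilon=(\chi/2)^{1/3}$ and $\Lambda=\varepsilon/\chi=1/(2\varepsilon^2)$. Fix a set $J$ of size $k$. Give the agents in $J$ one common value of the odds $p_i/(1-p_i)$, and the other agents another.

The conditional probabilities $\pi,\pi'$ depend only on the ratio of these two odds. As that ratio grows from one to infinity, $y(J)$ moves continuously from $k(N-k+1)/N>1/\chi$ to $1$. Choose the ratio so that $y(J)=\Lambda$. Then scale both odds so that $\rho=1+\varepsilon$.

Identities (4)–(6) apply, with $\tau=Y(\mathbf 1_J)$. Symmetry within the groups gives $V_J\sim V_{J^c}\sim\Lambda$. Lemma B.1, applied to $J$ and $J^c$, yields $\delta(J)\to1/2$.

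Let $x_{\rm in}$ and $x_{\rm out}$ be the two values of $x_i$, and put $\mu_0=p(J^c)$ and $\mu_1=k-p(J)$. From (5) and (6),
$$\begin{aligned}
kx_{\rm in}&=\varepsilon\Lambda+\delta(J)=\varepsilon\Lambda(1+\varepsilon+o(\varepsilon)),\\
x_{\rm out}-x_{\rm in}&=\varepsilon(1-\Lambda\chi)+O(\chi)=\varepsilon(1-\varepsilon+o(\varepsilon)),\\
\mu_0&=(\Lambda-\delta(J))/(1+x_{\rm out})=\Lambda(1-\varepsilon+o(\varepsilon)),\\
\mu_1&=\rho\Lambda/(1+x_{\rm in})=\Lambda(1+\varepsilon+o(\varepsilon)).
\end{aligned}$$

Let $j=\min\{k-1,N-k\}$ and $\theta=\mu_0/j=O(\varepsilon)$. Define $q$ by modifying $\mathbf 1_J$ as follows, choosing the affected agents uniformly:

- With probability $\theta$, switch off $j+1$ members of $J$ and switch on $j$ outsiders.
- Otherwise, switch off a random number of members of $J$, taking values in $\{1,\dots,k\}$ with mean $(\mu_1-\mu_0-\theta)/(1-\theta)$.

The last mean is asymptotic to $2\varepsilon\Lambda$, so it eventually lies in $[1,k]$. The law $q$ has marginals $p$ and uses only safe actions.

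In the second branch $Y<\tau$. In the first, $Y-\tau=j(x_{\rm out}-x_{\rm in})-1-x_{\rm in}$, which is eventually positive. Thus
$$P=\mu_0(x_{\rm out}-x_{\rm in})-\theta(1+x_{\rm in})=\varepsilon\Lambda(1-2\varepsilon+o(\varepsilon)).$$
Give weight $K$ to the first branch and weight one to the second. Then $\mathbb E_q[m(Y-\tau)]=(K-1)P-kx_{\rm in}$, which is positive for
$$K>1+kx_{\rm in}/P=2+3\varepsilon+o(\varepsilon).$$
Adding a sufficiently small mass at the costly action $\mathbf 1_J$ produces a witness, by continuity. This completes the proof of Theorem 4.3. □

## C THE REMAINING BOOLEAN COSTS

### C.1 The hard/soft family tolerates a factor of four

Some costly actions may score below a safe one. We show that this forces at least four times as much excess score on other costly actions.

Let $|I|\ge2$ and $q>0$. For $i\in I$ write $r_i=p_i/(1-p_i)$, and let $R=\sum_{i\in I}r_i$. We have $1-F_c=(1+R)\prod_{i\in H\cup I}(1-p_i)$. Divide the score by this product. Each hard agent then has coefficient at least $1+R$, and soft agent $i$ has coefficient
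$$\gamma_i=(1+r_i)(R-r_i).$$
The largest safe score is $\tau=\gamma_j$ for a maximizing index $j$. Put $s=r_j$, $W=R-s$, and
$$\Delta=\tau-(1+R)=s(W-1)-1.$$

Every costly action has $Y\ge\min\{\tau,1+R\}$. This is immediate if a hard agent or agent $j$ is active. Otherwise two soft agents $i,l\ne j$ are active. If $s\ge1$, then $\gamma_i+\gamma_l\ge2R-r_i-r_l\ge R+1$. If $s\le1$, use the following expansion from Anonymous (2027):
$$\gamma_i+\gamma_l-\tau=2s+2r_ir_l+(W-r_i-r_l)(1+r_i+r_l-s)\ge0.$$

We verify Lemma A.1(ii) with $K=4$. If $\Delta\le0$, then $D=0$. Assume $\Delta>0$. Then $W>1$ and $R>3$, and a costly action falls short of $\tau$ by at most $\Delta$. Order the soft odds as $r_1\ge r_2\ge\cdots$ and put $u=R-r_1-r_2$. Note that
$$\gamma_i-\gamma_l=(r_i-r_l)(R-1-r_i-r_l).\tag{12}$$

*Case $u\ge1$.* By (12) we may take $j=1$. Let $M=\max\{s,W-1\}$. We have
$$\mathbb E_qY\ge\sum_{i\in I}r_i(R-r_i)\ge sW+W(s+u).$$
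Hence $\mathbb E_q(Y-\tau)_+\ge W(s+u-1)\ge WM$. A shortfall requires $a_1=0$, so
$$D\le\frac{s(W-1)}{1+s}\le\frac{M(W-1)}{1+M}\le\frac{M(W-1)}W\le\frac{WM}4.$$

*Case $u<1$.* Now $r_1>1$, and (12) lets us take $j=2$. It also gives $\tau-\gamma_1\le r_1$. Every agent other than agent $1$ has coefficient at least $r_1$. A costly action can therefore fall short only if $a_1=a_2=0$.

Let $\zeta\le1/(1+r_1)$ be the probability of that event. Since $0<\Delta\le r_1s-1$, we have $D\le\zeta(r_1s-1)$. With $\xi=s(1+r_1)$,
$$q(a_1=a_2=1)=\zeta+\frac{r_1s-1}{(1+r_1)(1+s)}\ge\frac{\zeta\xi}{1+s}.$$
When $a_1=a_2=1$, the excess $Y-\tau$ is at least $\gamma_1\ge\xi$. Consequently,
$$\mathbb E_q(Y-\tau)_+\ge\frac{\zeta\xi^2}{1+s}\ge4\zeta(\xi-1-s)=4\zeta(r_1s-1)\ge4D.$$
Thus $K(G_{H,I})\ge4$. □

### C.2 Completion of Theorem 4.2

Three small witnesses supply the upper bounds. In each, we specify two actions of equal cost and then add a sufficiently small mass at an action of the other cost.

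*Part (a).* In (1), the score at $z$ counts, up to a constant, the active agents among those pivotal at $z$. For AND, the only costly action maximizes this count. OR follows by symmetry, and constants are immediate. For $T_{3,2}$, either no agent or exactly two agents are pivotal. In the latter case, costly actions score at least one and safe actions at most one.

*Part (b).* Section C.1 gives the lower bound for $G_{H,I}$. Every $T_{N,k}$ is a restriction of $T_{N+2n,k+n}$, whose tolerance exceeds two for large $n$ by Theorem 4.3.

For $a_1\vee(a_2\wedge a_3)$, put masses $1/6$ and $5/6$ on $100$ and $011$. The score coefficients are proportional to $(11,25,25)$. Weight $K$ on $100$ gives mean score $(11K+250)/(K+5)$. This is below the score $25$ of the safe action $010$ when $K>125/14$. Every $G_{H,I}$ in (b) has this restriction, so its tolerance is less than $9$.

For $T_{4,2}$, put masses $1/8$ and $7/8$ on $0011$ and $1100$. The coefficients are proportional to $(357,357,99,99)$. Weight $K$ on $0011$ gives mean score $(198K+4998)/(K+7)$. This is below the score $357$ of $1000$ when $K>2499/159$, a number less than $16$. Every threshold outside (a) restricts to $T_{4,2}$ or to the equivalent cost $T_{4,3}$.

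*Part (c).* The KL classification gives tolerance at least one. For $K>1$, choose $1/(K+1)<p<1/2$ and put masses $1-p$ and $p$ on $00$ and $11$. The score is a positive multiple of $a_1+a_2$. Weight $K$ on $11$ raises the mean of $a_1+a_2$ above one, its value at the costly action $10$.

*Part (d).* If $H=\varnothing$ or $|I|\le1$, then $G_{H,I}$ is a threshold or a constant. Parts (a)–(c) therefore cover the KL list. Every other cost has tolerance zero by Theorem 4.1. □

## D A TWO-AGENT CONSTRUCTION

A large additive term makes the cost and the score agree on every comparison except those between diagonal actions. We encode a graph in these remaining comparisons.

Fix $K\ge1$, $\beta\in[0,1]$, and a simple graph on $\{1,\dots,n\}$ with adjacency matrix $\Gamma$. Both agents have actions $\{0,\dots,n\}$. Define
$$M=\begin{pmatrix}1&\beta\mathbf 1^\top\\ \beta\mathbf 1&\Gamma\end{pmatrix},\qquad c(i,j)=L(2^i-2^j)+M_{ij},\qquad L=\lceil K\rceil+2.$$

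**Lemma D.1.** *A witness at $K$ of size $\ell$ yields a law $v$ on at most $\ell$ vertices and a $K$-reweighting $v'$ with $v'^\top\Gamma v>\beta$. Conversely, for any $K'\ge1$, a law $v$ and a $K'$-reweighting $v'$ with $v'^\top\Gamma v>\beta$ yield a witness at $K'$.*

*Proof.* Let $q_1,q_2$ be the marginals of $q$. Up to a constant,
$$U^q(i,j)=L(2^i-2^j)+(Mq_2)_i+(Mq_1)_j.$$
Use unnormalized weights $h=mq$. The covariance has the sign of the sum, over unordered pairs of joint actions, of
$$h(a)h(a')(c(a)-c(a'))(U^q(a)-U^q(a')).$$

Distinct joint actions have different values of $2^i-2^j$ unless both are diagonal. For such a pair, the product of the two differences is at least $(L-1)(L-2)\ge K^2$. If $e$ is the off-diagonal mass of $q$, these pairs contribute at least $K^2e(1-e)$.

On the diagonal, $c(0,0)=1$ and all other costs are zero. Let $h_0=h(0,0)$ and $h_+=\sum_{i\ge1}h(i,i)$. A witness must have $h_0h_+>0$. Write the conditional law of $q$ on the diagonal as $z=(t,(1-t)v)$, and let $v_i'=h(i,i)/h_+$.

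Each entry of $Mq_1$ and $Mq_2$ is within $e$ of the corresponding entry of $Mz$. The diagonal pairs therefore contribute at least
$$h_0h_+\big[2t(1-\beta)+2(1-t)(\beta-v'^\top\Gamma v)-4e\big],\tag{13}$$
with equality if $e=0$. Since $4h_0h_+\le K^2(1-e)^2$, the other pairs absorb the last term. A negative total thus requires $v'^\top\Gamma v>\beta$.

For the converse, take $e=0$ and $t>0$ small. Expression (13) is then exact for any weights, and it is negative. □

**Completion of Theorem 4.1.** Let the graph be one edge. If $v$ has odds $x$ and $v'$ has odds $x/\kappa$, then
$$v'^\top\Gamma v=\frac{(\kappa+1)x}{(1+x)(\kappa+x)}.$$
The maximum over $x>0$ is $\phi(\kappa)=(\kappa+1)/(1+\sqrt\kappa)^2$, which is strictly increasing for $\kappa\ge1$. Take $\beta=\phi(K)$. Lemma D.1 excludes a witness at $K$ and gives one at every $K'>K$. Hence $K(c)=K$. □

**Proof of Theorem 5.1(b).** Put $K=\sigma(f)$ and $\beta=1-1/s$ for a positive integer $s$. The Motzkin–Straus theorem states that $\max_vv^\top\Gamma v=1-1/\omega$, where $\omega$ is the clique number. So there is a witness whenever $\omega>s$.

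Conversely, let $\omega_v$ be the clique number of the subgraph induced on $\operatorname{supp}v$. Every $K$-reweighting satisfies $v'\ge v/K$, and therefore
$$1-v'^\top\Gamma v=\sum_{i,j}v_i'v_j(1-\Gamma_{ij})\ge\frac{1-v^\top\Gamma v}K\ge\frac1{K\omega_v}.$$
By Lemma D.1, a witness requires $\omega_v>s/K$.

Thus $c$ is $f$-monotone if $\omega\le s/K$, and it is not if $\omega>s$. For each fixed $K$, distinguishing these cases is NP-hard (Feige et al., 1996; Arora & Safra, 1998). The table has polynomial bit size, which proves coNP-hardness.

Finally, take the complete graph on $s+1$ vertices. A witness exists, and every witness has size greater than $s/K$. Letting $s\to\infty$ finishes the proof. □
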